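# A Deterministic 0.76-Approximation Algorithm for MAX SAT from a Greedy Pass and Spectral Partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We strengthen van Zuylen's $\frac34$-approximation algorithm for weighted MAX SAT in two ways. First, we reweight and truncate its probabilities. The resulting randomized algorithm is still online and still uses linearly many arithmetic operations. It recovers 0.78 of the optimal assignment's weight on clauses of length other than two, and $\frac34$ on clauses of length two; the latter is best possible online. Second, we combine such a pass with Trevisan's spectral partitioning algorithm, applied to the clauses of length two. This gives a deterministic polynomial-time 0.76-approximation algorithm for all instances, which solves no linear or semidefinite program. The combination is a deterministic reduction, with linearly many arithmetic operations, from beating $\frac34$ for MAX SAT to beating $\frac12$ on nearly satisfiable systems of two-variable parity equations. We do not improve on the best ratio known from semidefinite programming.

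## 1 Introduction

An instance of MAX SAT consists of Boolean variables $x_1,\dots,x_n$ and clauses $C_1,\dots,C_m$ with weights $w_j\ge0$. Clause $C_j$ is a disjunction of $k_j\ge1$ literals on distinct variables. The goal is to maximize the weight of the satisfied clauses. We write $OPT$ for the maximum, $W=\sum_j w_j$, and $N=n+\sum_j k_j$.

The ratio $\frac34$ was first reached by Yannakakis [17] and by Goemans and Williamson [7], using linear programming. Poloczek and Schnitger [12] reached it with a randomized greedy algorithm. Van Zuylen [18] replaced their probabilities by one short formula, and asked for a deterministic algorithm that avoids linear programming. Buchbinder, Feldman, Naor and Schwartz [5] obtained $\frac34$ through submodular maximization. Poloczek, Schnitger, Williamson and van Zuylen [13] answered van Zuylen's question with a deterministic two-pass algorithm. The guarantee in [13, 18] is $\frac12OPT+\frac14W$, whatever the clause lengths. Recently Lalani [10] proved that no randomized online algorithm beats $\frac34$, even on satisfiable instances in which every clause has length two.

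Larger ratios have come from semidefinite programming: 0.7584 by Goemans and Williamson [8], 0.7968 by Avidor, Berkovitch and Zwick [3], and $\frac56$ by Deng [6]. Brakensiek, Huang, Potechin and Zwick [4], who rule out 0.8734 assuming the Unique Games Conjecture and $\mathrm P\ne\mathrm{NP}$, remark that semidefinite programming seems necessary for any ratio above $\frac34$. The closest exception we know is due to Paul, Poloczek and Williamson [11]. They obtain 0.81 from Trevisan's spectral algorithm [16], but only for instances in which every clause has length two and every variable occurs with equal weight in its two signs.

Our first result shows that clauses of length two are the only obstacle for online algorithms. Here *online* means that the variables arrive in an arbitrary order and must be set on arrival. With each variable, the algorithm sees the names, weights and lengths of the clauses containing it, and its sign in each. The benchmark is the standard LP relaxation. It has variables $q_i,z_j\in[0,1]$ and requires
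$$z_j\le\sum_{x_i\in C_j}q_i+\sum_{\bar x_i\in C_j}(1-q_i)\qquad\text{for every } j.$$
Every truth assignment is a feasible solution, with $z_j=1$ on the clauses it satisfies.

**Theorem 1.** *Fix $\varepsilon\in[0,\frac14]$. There is a randomized online algorithm, using $O(N)$ arithmetic operations, such that for every feasible $(q,z)$ the expected satisfied weight is at least*
$$\sum_j w_j\Big(\rho_{k_j}z_j+\big(1-(1-\varepsilon)^{k_j}\big)(1-z_j)\Big).$$
*Here $\rho_1=1-\varepsilon$ and $\rho_2=\frac34$, and we have the following lower bounds.*

| $\varepsilon$ | $\rho_1$ | $\rho_2$ | $\rho_3$ | $\rho_4$ | $\rho_k$, $k\ge5$ |
|---|---|---|---|---|---|
| $0.25$ | 0.75 | 0.75 | 0.793 | 0.837 | $1-0.6\,(0.75)^k$ |
| $0.22$ | 0.78 | 0.75 | 0.780 | 0.818 | $1-0.583\,(0.78)^k$ |

*A deterministic two-pass algorithm with $O(N)$ arithmetic operations attains the same bound.*

For $\varepsilon=\frac14$, every coefficient is at least the corresponding one in $\frac12OPT+\frac14W$. For $\varepsilon=0.22$, the ratio is 0.78 on instances without clauses of length two. For MAX 2SAT, the choice $\varepsilon=0$ gives $(\rho_1,\rho_2)=(1,\frac34)$, and by [10] neither number can be raised online.

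The slack on the other clause lengths lets us improve the ratio on all instances.

**Theorem 2.** *MAX SAT has a deterministic polynomial-time 0.76-approximation algorithm that consists of one run of recursive spectral partitioning and $O(N)$ further arithmetic operations.*

The spectral routine can be replaced by any algorithm for the following problem. A *parity system* is a set of weighted equations $u_iu_{i'}=s$, with $i\ne i'$, $s\in\{\pm1\}$ and unknowns $u_i\in\{\pm1\}$. We write $M$ for its total weight and $V$ for the least weight violated by any assignment.

**Theorem 3.** *Fix $\gamma,\eta>0$. Suppose an algorithm satisfies weight at least $(\frac12+\gamma)M$ in every parity system with $V\le\eta M$. Then one call to it on at most $m$ equations, together with $O(N)$ deterministic arithmetic operations, gives a $(\frac34+\delta)$-approximation for MAX SAT, where $\delta=\min\{0.01,\,0.03\gamma,\,0.19\eta\}$. Conversely, a $(\frac34+\delta)$-approximation algorithm for MAX SAT gives such an algorithm with $\gamma=\eta=\delta$, by a linear-time reduction.*

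Our ratio is below the $\frac56$ of [6], and we do not claim linear time for the spectral routine. Semidefinite programs can themselves be solved approximately by iterative matrix methods [1, 15], so avoiding them is a matter of simplicity. Theorem 3 gives this a precise form: a single parity problem is all that is needed beyond linear time.

Several ingredients are borrowed. Our probabilities modify van Zuylen's formula. Computing all probabilities first and derandomizing in a second pass is from [13]. Discounting clauses by length goes back to Johnson [9]. Probabilities that are an affine function of a fractional solution, and bounds that depend on clause length, occur in the offline LP roundings of [2, 7]. The analysis of the spectral routine is that of Trevisan [16] and Soto [14], put into the linear form that we need. The new parts are the potential function and its use to pay for the spectral step.

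Section 2 develops the potential function. Section 3 derives the online algorithm, and Section 4 proves Theorems 2 and 3.

## 2 A Potential Function That Tracks Clause Lengths

### 2.1 One Clause

Fix $0\le l<h\le1$ and put $d=h-l$. The number $e(y)=h-dy$ will be the probability that a literal fails when the algorithm gives it the level $y\in[0,1]$.

Let $b_1=l$. For $r\ge2$, let $g_r=h^{r-1}-b_{r-1}$ and
$$b_r=\max_{y\in[0,1]}e(y)(b_{r-1}+yg_r)\quad(r=2,3,4),\qquad b_r=\frac{h^{r+1}}{h+d}\quad(r\ge5).\tag{1}$$
In particular, $g_2=d$ and $b_2=\big(\frac{h+l}2\big)^2$. We switch to a closed form at $r=5$ only to keep the numbers short.

**Lemma 4.** *For all $r\ge1$ we have $lh^{r-1}\le b_r\le h^{r+1}/(h+d)$. For all $r\ge2$ we have $g_r>0$ and*
$$e(y)(b_{r-1}+yg_r)\le b_r\qquad\text{for } y\in[0,1].\tag{2}$$

*Proof.* The case $r=1$ follows from $l(h+d)=h^2-d^2$. Suppose $b_{r-1}\le h^r/(h+d)$. Then $g_r>0$, and
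$$b_{r-1}+yg_r=(1-y)b_{r-1}+yh^{r-1}\le h^{r-1}\,\frac{h+dy}{h+d}.$$
Multiplying by $e(y)=h-dy$ shows that the left side of (2) is at most $h^{r+1}/(h+d)$. This gives (2) and the upper bound on $b_r$ in both cases of (1). The lower bound is (2) at $y=1$. □

To evaluate these constants, we maximize the quadratic in (1) over all real $y$. This gives
$$b_r\le\frac{(hg_r+db_{r-1})^2}{4dg_r}\qquad(r=3,4).\tag{3}$$
Note also that the maximum in (1) is nondecreasing in each of $b_{r-1}$ and $h^{r-1}$.

Suppose a clause has $r$ literals left, and a reference assignment gives them the values $a\in\{0,1\}^r$. We will charge the clause
$$\psi(a)=\begin{cases}h^r&\text{if } a=(0,\dots,0),\\ l^2&\text{if } a=(1,1),\\ b_r&\text{otherwise.}\end{cases}$$
For the empty string, $\psi=1$. Observe that $\psi(a)\le h^r$ always, and that $\psi(a)\le b_r$ when $a$ contains a 1.

Define the *prices* $\pi_1(y)=d$ and $\pi_r(y)=g_r\,e(y)$ for $r\ge2$. They do not depend on $a$, which is what allows the algorithm to use them.

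**Lemma 5.** *Let $a=(a_1,a')\in\{0,1\}^r$ with $r\ge1$, and let $y\in[0,1]$. Then*
$$e(y)\,\psi(a')-\psi(a)\le(a_1-y)\,\pi_r(y).\tag{4}$$

*Proof.* For $r=1$, both sides equal $d(a_1-y)$. Now let $r\ge2$.

If $a=(0,\dots,0)$, the left side is $-y\,dh^{r-1}$. By Lemma 4,
$$\pi_r(y)\le h\,(h^{r-1}-lh^{r-2})=dh^{r-1},$$
so (4) holds.

If $a=(1,1)$, the left side is $ld(1-y)$ and the right side is $e(y)d(1-y)$. So (4) follows from $e(y)\ge l$.

In the remaining case $\psi(a)=b_r$. Moreover $\psi(a')\le b_{r-1}+a_1g_r$, because $a_1=0$ forces $a'$ to contain a 1. Therefore
$$e(y)\psi(a')-(a_1-y)g_re(y)\le e(y)(b_{r-1}+yg_r),$$
and this is at most $b_r$ by (2). □

### 2.2 The Greedy Pass

Fix $\varepsilon\in[0,\frac14]$ and let $d=1-2\varepsilon$. The pass chooses numbers $p_i\in[\varepsilon,1-\varepsilon]$. Write $\nu(x_i)=1-p_i$ and $\nu(\bar x_i)=p_i$ for the failure probabilities of the literals.

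For use in Section 4, we run the pass on *copies* of clauses. A copy $t$ is a clause with a weight $w_t\ge0$ and an *offset* $o_t\in[-\varepsilon,\varepsilon]$. It uses the constants of Section 2.1 for
$$l=\varepsilon+o_t,\qquad h=1-\varepsilon+o_t,$$
and we write $\psi_t$, $g_{t,r}$ and $\pi_{t,r}$ for the resulting quantities. The difference $h-l=d$ is the same for all copies.

Let $U_t(i)$ be the product of $\nu(\lambda)+o_t$ over the literals $\lambda$ of $t$ on $x_1,\dots,x_i$. For offset zero, $U_t(n)$ is the probability that the clause fails when each $x_i$ is set to true independently with probability $p_i$.

Consider step $i$, and let $r_t$ be the number of literals of $t$ on $x_i,\dots,x_n$. We use the following sums.

- $W_i$ is the sum of $w_tU_t(i-1)$ over the copies that contain $x_i$ and have $r_t=1$.
- $F_i$ is the sum of $w_tU_t(i-1)\,g_{t,r_t}/d$ over the copies that contain $x_i$ and have $r_t\ge2$.
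- $D_i$ is the same sum as $F_i$, with each term multiplied by $o_t$.

Define $\overline W_i$, $\overline F_i$ and $\overline D_i$ in the same way for $\bar x_i$. The pass takes $p_i$ to be the point of $[\varepsilon,1-\varepsilon]$ nearest to
$$\alpha_i=\frac{W_i+F_i-\overline W_i+D_i-\overline D_i}{F_i+\overline F_i}.\tag{5}$$
If the denominator is zero, it takes $p_i=1-\varepsilon$ when $W_i\ge\overline W_i$, and $p_i=\varepsilon$ otherwise.

**Lemma 6.** *Let $q\in[0,1]^n$. For each copy $t$, let $a^t$ be a random 0/1 vector indexed by its literals, in the order of their variables. Suppose the entry of $x_i$ has mean $q_i$ and the entry of $\bar x_i$ has mean $1-q_i$. Then the greedy pass achieves*
$$\sum_t w_tU_t(n)\le\sum_t w_t\,E\big[\psi_t(a^t)\big].$$

*Proof.* Let $a^t_{>i}$ be the part of $a^t$ indexed by literals on $x_{i+1},\dots,x_n$. Define the potential
$$\Phi(i)=\sum_t w_tU_t(i)\,E\big[\psi_t(a^t_{>i})\big].$$
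The claim says that $\Phi(n)\le\Phi(0)$. We show that no step increases $\Phi$.

Put $y=(p_i-\varepsilon)/d\in[0,1]$. In step $i$, the product $U_t$ is multiplied by $e(y)$ if $t$ contains $x_i$, and by $e(1-y)$ if $t$ contains $\bar x_i$, where $e$ is the function belonging to copy $t$. The other copies do not change. Apply Lemma 5 with level $y$ or $1-y$ respectively, and take expectations. We get
$$\Phi(i)-\Phi(i-1)\le(q_i-y)\,P_i,\tag{6}$$
where
$$\begin{aligned}P_i&=\sum_{t\ni x_i}w_tU_t(i-1)\,\pi_{t,r_t}(y)-\sum_{t\ni\bar x_i}w_tU_t(i-1)\,\pi_{t,r_t}(1-y)\\&=d\,\big(W_i-\overline W_i+(1-p_i)F_i-p_i\overline F_i+D_i-\overline D_i\big).\end{aligned}$$
If $F_i+\overline F_i>0$, then $P_i=d(F_i+\overline F_i)(\alpha_i-p_i)$. Otherwise $P_i=d(W_i-\overline W_i)$. In both cases, the choice of $p_i$ ensures that $P_i>0$ only if $y=1$, and $P_i<0$ only if $y=0$. Hence the right side of (6) is at most zero. □

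*Remark 7 (precision).* Suppose $\varepsilon$ is a multiple of $1/K$ and every copy has $h\le\frac89$. Round each $p_i$ to the nearest multiple of $1/K$ as soon as it is chosen. This matters only when $p_i=\alpha_i$, and then (6) is at most
$$\frac{d(F_i+\overline F_i)}{K}.$$
A copy of length $k$ contributes at most $w_th^{k-1}/K$ to this bound in each of its steps. Since $kh^{k-1}\le1/(1-h)\le9$, Lemma 6 holds with an additive error of $9\sum_tw_t/K$. For fixed $K$ and fixed rational offsets, all numbers then have polynomial bit length.

## 3 An Improved Online Algorithm

Take one copy of each clause, with its own weight and offset zero. Then (5) reads
$$\alpha_i=\frac{W_i+F_i-\overline W_i}{F_i+\overline F_i}.$$
This has the form of van Zuylen's formula, with three changes. A clause counts with the probability that it is still unsatisfied, as in [13]. A clause with $r\ge2$ literals left is discounted by $g_r/g_2$. Finally, the result is truncated to $[\varepsilon,1-\varepsilon]$. The online algorithm sets $x_i$ to true with probability $p_i$, independently of its earlier coin flips.

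*Proof of Theorem 1.* The number $p_i$ depends only on information available when $x_i$ arrives. Each literal occurrence costs $O(1)$ operations. The expected satisfied weight is $\sum_jw_j(1-U_j(n))$.

Fix a feasible $(q,z)$ and a clause $C_j$. On a circle of length one, place consecutive arcs whose lengths are the LP values of the literals of $C_j$. Let $a^j$ record which arcs contain a uniformly random point. This vector has the means required in Lemma 6, and it contains a 1 with probability at least $z_j$. As $b_k\le h^k$,
$$E\big[\psi(a^j)\big]\le z_jb_{k_j}+(1-z_j)(1-\varepsilon)^{k_j}.$$
Lemma 6 now gives the stated bound with $\rho_k=1-b_k$.

Since $l=\varepsilon$ and $h=1-\varepsilon$, we have $b_1=\varepsilon$ and $b_2=\frac14$. The table follows from (1) and (3):

- For $\varepsilon=0.25$, we get $b_3\le0.2067$, $b_4\le0.1629$ and $h/(h+d)=0.6$.
- For $\varepsilon=0.22$, we get $b_3\le0.2193$, $b_4\le0.1813$ and $h/(h+d)<0.583$.

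The $p_i$ are computed deterministically, so a second pass can apply the method of conditional expectations. If the suffix products of the failure probabilities are stored for each clause, this pass takes $O(N)$ operations. □

## 4 A Deterministic Algorithm with Ratio 0.76

The algorithm perturbs the probabilities $p_i$ along a good solution of a parity system, with a global sign $\sigma\in\{\pm1\}$. Averaging over $\sigma$ cancels the effect on unit clauses. It makes the two literals of a typical clause of length two negatively correlated. Longer clauses may suffer, and the offsets reserve enough slack to cover this loss.

### 4.1 Spectral Partitioning

For a parity system and a vector $u\in[-1,1]^n$, define
$$\operatorname{adv}(u)=\sum w\,s\,u_iu_{i'},$$
where the sum runs over the equations $u_iu_{i'}=s$ and $w$ is the weight of the equation. For $u\in\{\pm1\}^n$, this is the satisfied weight minus the violated weight. We include a proof of the following form of the Trevisan–Soto bound [14, 16].

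**Lemma 8.** *Recursive spectral partitioning finds, in deterministic polynomial time, a vector $u\in\{-1,0,1\}^n$ with*
$$\operatorname{adv}(u)\ge0.6067\,M-11.6\,V.$$

*Proof.* Let $\tau=10^{-5}$, and discard equations of weight zero. A round works on the subsystem induced by the remaining variables, of total weight $M'>0$. Variables that occur in none of its equations are set to 0. Sums within a round are over this subsystem.

The round computes a nonzero vector $v$ that maximizes
$$R(v)=\frac{2\sum w\,s\,v_iv_{i'}}{\sum w\,(v_i^2+v_{i'}^2)}$$
up to an additive error of $2\tau$. This is an approximate top eigenvector of the degree-normalized signed adjacency matrix, and it can be found in deterministic polynomial time. Comparing with an optimal assignment gives
$$R(v)\ge1-2(V/M'+\tau).$$

Scale $v$ so that $\max_i|v_i|=1$. For $\xi\in(0,1]$, let $u^\xi_i=\operatorname{sign}(v_i)$ if $v_i^2\ge\xi$, and $u_i^\xi=0$ otherwise. Let $T_\xi>0$ be the weight of the equations that meet the support of $u^\xi$. Among the at most $n$ distinct vectors $u^\xi$, choose one that maximizes $\operatorname{adv}(u^\xi)/T_\xi$, and call this ratio the *rate* of the round.

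If the rate is not positive, set all remaining variables to 0 and stop. Otherwise, recurse on the variables outside the support. On return, use whichever of $\pm u^\xi$ makes the total contribution of the equations leaving the support nonnegative. Thus the final advantage is at least the sum, over the rounds with positive rate, of the rate times the removed weight $T_\xi$.

We claim that for every $\beta\in[0.3,1)$,
$$\frac V{M'}+\tau\le\zeta(\beta):=\frac{(1-\beta)^2}{2(1+\beta^2)}\quad\Longrightarrow\quad\text{the rate is at least }\beta^2.\tag{7}$$
The proof uses the inequality
$$(1-\beta^2)\,(b|b|-\beta^2)\ \ge\ 2\beta(1+\beta^2)\,b-2\beta^2(1+b^2)\qquad(-1\le b\le1).\tag{8}$$
For $b\ge0$, the difference of the two sides is $(1+\beta^2)(b-\beta)^2$. For $b<0$, it is
$$(3\beta^2-1)b^2+2\beta(1+\beta^2)|b|+\beta^2(1+\beta^2)\ \ge\ b^2(\beta^4+2\beta^3+4\beta^2+2\beta-1).$$
The last polynomial is increasing and equals $0.0221$ at $\beta=0.3$. This proves (8).

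Now take $\xi$ uniform in $(0,1]$. Consider an equation with $|v_i|\ge|v_{i'}|$ and $v_i\ne0$, and put $b=sv_{i'}/v_i$. It contributes $wv_i^2\,b|b|$ to $E[\operatorname{adv}(u^\xi)]$ and $wv_i^2$ to $E[T_\xi]$. Multiply (8) by $wv_i^2$ and sum over the equations:
$$(1-\beta^2)\,E\big[\operatorname{adv}(u^\xi)-\beta^2T_\xi\big]\ \ge\ \beta\big((1+\beta^2)R(v)-2\beta\big)\sum w\,(v_i^2+v_{i'}^2).$$
Under the hypothesis of (7), we have $R(v)\ge1-2\zeta(\beta)=2\beta/(1+\beta^2)$. So the right side is nonnegative, which proves (7).

It remains to add up the rounds. Let $V'=V+\tau M$. For $0<f\le0.779^2$, put
$$X_f=\frac{V'}{\zeta\big(\max\{0.3,\sqrt f\}\big)}.$$
By (7), every round with $M'\ge X_f$ has rate at least $f$. Hence the rounds with rate at least $f$ remove total weight at least $M-X_f$. Integrating over $f$ gives
$$\operatorname{adv}(u)\ge0.779^2M-I\,V',$$
where
$$\begin{aligned}I&=\frac{0.09}{\zeta(0.3)}+\int_{0.3}^{0.779}\frac{4\beta(1+\beta^2)}{(1-\beta)^2}\,d\beta\\&=\frac{0.09\cdot2.18}{0.49}+4\Big[-\frac2\omega-4\ln\omega+3\omega-\frac{\omega^2}2\Big]_{\omega=0.221}^{0.7}\\&<0.401+11.190<11.6.\end{aligned}$$
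Finally, $0.779^2-11.6\,\tau>0.6067$. □

### 4.2 Combining the Two Steps

For a vector $u$, write $u(x_i)=u_i$ and $u(\bar x_i)=-u_i$. The *parity system of the instance* has, for each clause $\lambda\vee\lambda'$ of length two, the equation $u(\lambda)u(\lambda')=-1$ with the weight of that clause. From now on, let
$$\varepsilon=0.2399,\qquad c_0=0.1285.$$

**Lemma 9.** *Suppose $u\in[-1,1]^n$ satisfies $\operatorname{adv}(u)\ge\theta M-\kappa V$ in the parity system of the instance, where $\theta,\kappa\ge0$. Let $0<c\le c_0$ with $c^2\kappa\le0.192$. Consider the following algorithm.*

1. *For each clause of length at most two, make one copy with weight $w_j$ and offset $0$. For each longer clause, make two copies with weight $w_j/2$ and offsets $c_0$ and $-c_0$. Run the greedy pass to obtain $p$.*
2. *For each $\sigma\in\{\pm1\}$, apply the method of conditional expectations to the product distribution in which $x_i$ is true with probability $p_i+\sigma cu_i$. Output the better of the two assignments.*

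*This algorithm uses $O(N)$ arithmetic operations and satisfies weight at least $\min\{0.7601,\ \frac34+c^2\theta\}\cdot OPT$.*

*Proof.* The probabilities lie in $[0,1]$ because $c<\varepsilon$. It suffices to bound the expected unsatisfied weight when $\sigma$ is uniformly random. Given $\sigma$, the literals of a clause fail independently, and $\lambda$ fails with probability $\nu(\lambda)-\sigma cu(\lambda)$.

Average over $\sigma$. A unit clause $\lambda$ fails with probability $\nu(\lambda)$. A clause $\lambda\vee\lambda'$ fails with probability
$$\nu(\lambda)\nu(\lambda')+c^2u(\lambda)u(\lambda').$$
A longer clause $C$ fails with probability
$$\sum_{\substack{S\subseteq C\\|S|\text{ even}}}\ \prod_{\lambda\in S}cu(\lambda)\prod_{\lambda\in C\setminus S}\nu(\lambda)\ \le\ \frac12\prod_{\lambda\in C}\big(\nu(\lambda)+c_0\big)+\frac12\prod_{\lambda\in C}\big(\nu(\lambda)-c_0\big).$$
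The inequality comes from replacing every factor $cu(\lambda)$ by $c_0$. So the expected unsatisfied weight is at most
$$\sum_tw_tU_t(n)-c^2\operatorname{adv}(u).\tag{9}$$

Let $x^*$ be an optimal assignment. Viewed as a $\pm1$ vector, it violates an equation exactly when it gives the two literals of the clause the same value. So $V$ is at most the weight of such clauses. Apply Lemma 6 with $q=x^*$, and apply the hypothesis on $u$. This bounds (9) by $\sum_jw_j\chi_j$, where the charges $\chi_j$ are as follows. The superscripts $\pm$ refer to the offsets $\pm c_0$.

| Length | True literals under $x^*$ | Charge $\chi_j$ |
|---|---|---|
| 1 | one | $\varepsilon$ |
| 2 | one | $\frac14-c^2\theta$ |
| 2 | two | $\varepsilon^2+c^2\kappa-c^2\theta$ |
| $k\ge3$ | at least one | $\frac12(b_k^++b_k^-)$ |
| 2 | none | $(1-\varepsilon)^2+c^2\kappa-c^2\theta$ |
| not 2 | none | at most 1 |

Since $\varepsilon^2+0.192<\frac14$, the third charge is at most the second. Since $(1-\varepsilon)^2+0.192<1$, the fifth is at most 1.

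For the fourth charge, we use (1) and (3) with $d=0.5202$:

| Offset | $h$ | $b_2$ | $g_3$ | $b_3\le$ | $b_5\le$ |
|---|---|---|---|---|---|
| $+c_0$ | 0.8886 | 0.39501225 | 0.39459771 | 0.37668 | 0.350 |
| $-c_0$ | 0.6316 | 0.13801225 | 0.26090631 | 0.10310 | 0.056 |

In both rows, $b_3\le b_2$ and $h^3\le h^2$. Monotonicity of the maximum in (1) therefore gives $b_4\le b_3$. Also, $b_k$ decreases for $k\ge5$. Hence, for every $k\ge3$,
$$\tfrac12(b_k^++b_k^-)\le\tfrac12(0.37668+0.10310)<0.2399.$$

So a clause satisfied by $x^*$ has charge at most $\max\{0.2399,\ \frac14-c^2\theta\}$, and every other clause has charge at most 1. Subtracting the total charge from $W$ proves the lemma. □

*Proof of Theorem 2.* Take $u$ from Lemma 8, and apply Lemma 9 with $\theta=0.6067$, $\kappa=11.6$ and $c=c_0$. Since $c_0^2=0.01651225$, we have
$$c^2\kappa<0.1916,\qquad c^2\theta>0.010017.$$
With exact arithmetic, the ratio is therefore at least $0.760017$.

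To bound the bit lengths, use Remark 7 with $K=10^7$. It applies because $0.8886<\frac89$. The copies have total weight $W\le2\,OPT$, so the additional loss is at most $18\cdot10^{-7}\,OPT$. The ratio remains above $0.76$. □

*Proof of Theorem 3.* Run the given algorithm on the parity system of the instance. Let $u$ be its output if that has nonnegative advantage, and let $u=0$ otherwise. Then
$$\operatorname{adv}(u)\ge2\gamma M-\frac{2\gamma}{\eta}V.$$
Indeed, this follows from the assumption when $V\le\eta M$, and the right side is negative otherwise.

Apply Lemma 9 with $\theta=2\gamma$ and $\kappa=2\gamma/\eta$. Take a rational $c$ for which $c^2$ is slightly below $\min\{c_0^2,\ 0.192/\kappa\}$. Then $c^2\theta\ge\min\{0.03\gamma,\,0.19\eta\}$, as required.

The converse is the standard reduction (see [10, 17]). Replace each equation by the two clauses of length two that express it, each with the weight of the equation. An assignment that satisfies equations of weight $S$ satisfies clauses of weight $M+S$. If $V\le\delta M$, a $(\frac34+\delta)$-approximation therefore gives
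$$S\ge\big((\tfrac34+\delta)(2-\delta)-1\big)M\ge(\tfrac12+\delta)M,$$
where we used $\delta\le\frac14$. □

## 5 Conclusion and Future Directions

A greedy pass can beat $\frac34$ on every clause length except two, and one parity computation takes care of that length. By Theorem 3, a deterministic linear-time algorithm for MAX SAT with a constant ratio above $\frac34$ exists, in the arithmetic model, if and only if one exists that beats $\frac12$ by a constant on nearly satisfiable parity systems. We leave this question open.

We also do not know the best online values of $\rho_k$ for $k\ge3$, given $\rho_1$ and $\rho_2$. The case $k=3$ is the most useful one, because clauses of length three limit both the constant 0.78 in Theorem 1 and the size $c_0$ of the perturbation in Theorem 2.
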